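# Sharp Moment Conditions for Uniqueness of Kantorovich Potentials on Rectifiably Connected Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ford proved that dual optimal transport potentials are unique when the source has rectifiably connected support and the target has bounded support. We study how far the second hypothesis can be relaxed in $\mathbb R^d$, $d\ge2$.

Qualitatively, for a radial convex $\mathcal C^1$ cost it can be removed if and only if the cost is Lipschitz. Our main result concerns the cost $|x-y|^p$, $p>1$, and sources with rectifiably connected support satisfying $\rho(B_r)\gtrsim r^s$, where $s>2$. A finite target moment of order $m\ge p$ guarantees uniqueness if and only if $m\ge(p-1)d(s-1)$. For the quadratic cost and $s=d\ge3$, exactly $d(d-1)$ moments are needed, even when the source is the uniform measure on a compact set.

Quantitatively, let $p,s\ge2$ and $m>2(p-1)(s-1)$. Suppose the source satisfies the same mass bound, and its support is at Hausdorff distance $d_H\le 1$ from a set connected by arcs of bounded length and total curvature. Then the set of potentials has diameter $O(d_H^{1/2-(p-1)(s-1)/m})$, and this exponent is optimal.

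## 1. Introduction

Let $\rho,\mu$ be probability measures on $\mathbb R^d$ and let $c\ge0$ be a continuous cost. Kantorovich duality is the identity
$$\min_{\gamma\in\Pi(\rho,\mu)}\int c\,d\gamma=\max_{\phi\oplus\psi\le c}\int\phi\,d\rho+\int\psi\,d\mu. \tag{1.1}$$
Here $\Pi(\rho,\mu)$ is the set of couplings, and $\phi\in L^1(\rho)$, $\psi\in L^1(\mu)$ are defined pointwise with values in $\mathbb R\cup\{-\infty\}$. By [10, Theorem 5.10], (1.1) holds and both sides are attained provided
$$c(x,y)\le a(x)+b(y)\quad\text{for real-valued upper semi-continuous }a\in L^1(\rho),\ b\in L^1(\mu). \tag{1.2}$$
The maximisers are the *Kantorovich potentials*. We call them *unique* if any two maximising pairs agree almost everywhere after a shift $(\phi+l,\psi-l)$, $l\in\mathbb R$.

A set is *rectifiably connected* if any two of its points are joined within it by a curve of finite length. Ford [4, Theorem 1.2] showed that for $c\in\mathcal C^1$ satisfying (1.2), potentials are unique when $\operatorname{spt}\rho$ is rectifiably connected and $\operatorname{spt}\mu$ is bounded. He also estimated the diameter of the set of potentials when $\operatorname{spt}\rho$ is only close to a connected set. We take up two questions from [4, Section 1.5]:

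(I) When can the boundedness of $\operatorname{spt}\mu$ be dropped from the uniqueness theorem?

(II) Do diameter estimates survive for $p$-costs and unbounded targets?

### 1.1. Contributions to qualitative uniqueness

If nothing is known about $\rho$ beyond its support, Question (I) has a simple answer for radial convex costs.

**Theorem 1.1.** *Let $d\ge2$ and $c(x,y)=h(|x-y|)$, where $h\in\mathcal C^1([0,\infty))$ is convex and $h(0)=h'(0)=0$.*

*(i) If $h'$ is bounded, potentials are unique whenever (1.2) holds and $\operatorname{spt}\rho$ is rectifiably connected.*

*(ii) If $h'$ is unbounded, let $W\ge0$ be any continuous function on $[0,\infty)$. There are $\rho,\mu$ satisfying (1.2), with $\operatorname{spt}\rho$ an arc of a parabola and $\int W(|y|)\,d\mu<\infty$, for which potentials are not unique.*

Thus for $p$-costs no decay condition on $\mu$ is sufficient by itself. The source in (ii) has very little mass near one point. We exclude this by the condition under which empirical measures are treated in [4, Theorem 1.8].

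**Definition 1.2.** A probability measure $\rho$ is *lower $s$-regular*, with constant $\kappa>0$, if
$$\rho(B_r(x))\ge\kappa r^s\qquad\text{for all }x\in\operatorname{spt}\rho,\ 0<r\le1 .$$

Balls are open unless stated otherwise. A lower $s$-regular measure has compact support. The following is our main result.

**Theorem 1.3.** *Let $d\ge2$, $s>2$, $p>1$, $m\ge p$ and $c(x,y)=|x-y|^p$. The following are equivalent.*

*(a) Potentials are unique for every lower $s$-regular $\rho$ on $\mathbb R^d$ with rectifiably connected support and every $\mu$ with $\int|y|^m d\mu<\infty$.*

*(b) $m\ge(p-1)\,d\,(s-1)$.*

*If $s=d$ and (b) fails, there is a counterexample in which $\rho$ is normalised Lebesgue measure on a compact set.*

Take for instance $p=2$ and $s=d=3$. Any moment of order $m>3$ makes all potentials Hölder continuous on $\operatorname{spt}\rho$ (Lemma 2.2). Uniqueness nevertheless requires six moments, and six are enough. On the other hand, when $p$ is so close to $1$ that $(p-1)d(s-1)\le p$, the natural $p$-th moment suffices.

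### 1.2. Contributions to quantitative uniqueness

Let $\Phi_c(\rho,\mu)$ be the set of first components of maximisers in (1.1). Following [4], we measure its size by
$$\operatorname{diam}_{L^\infty}\Phi_c(\rho,\mu)=\sup_{\phi_0,\phi_1\in\Phi_c(\rho,\mu)}\ \inf_{l\in\mathbb R}\|\phi_0-\phi_1-l\|_{L^\infty(\rho)}.$$

**Assumption 1.4.** Any two points of $\Omega\subseteq\mathbb R^d$ are joined by a unit-speed curve $\omega:[0,L]\to\Omega$ with $\dot\omega\in BV$ and $L+|\ddot\omega|([0,L])\le C_\Omega$.

This is stronger than [4, Assumption 1.4], which allows variable speed. It holds for bounded connected $\mathcal C^0$ domains and compact connected $\mathcal C^{1,1}$ submanifolds, using the paths of [4, Appendix C].

**Theorem 1.5.** *Let $d\ge2$, $s\ge2$, $p>1$, $m\ge p$ and $c(x,y)=|x-y|^p$. Suppose that*
$$\vartheta:=\frac12-\frac{(p-1)(s-1)}m>0 .$$

*(i) Let $\Omega\subseteq B_R(0)$ satisfy Assumption 1.4, let $\rho$ be lower $s$-regular with constant $\kappa$, and let $\int|y|^md\mu\le M$. If the Hausdorff distance $d_H=d_H(\operatorname{spt}\rho,\Omega)$ is at most $1$, then*
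$$\operatorname{diam}_{L^\infty}\Phi_c(\rho,\mu)\le C\big(d_H^{\,\vartheta}+d_H^{(p-1)/2}\big),\qquad C=C(d,s,p,m,\kappa,M,R,C_\Omega).$$

*(ii) There are $\Omega,\kappa,M$, a constant $C$, and a sequence $(\rho_J,\mu_J)$ as in (i), such that $0<d_H\to0$ and $\operatorname{diam}_{L^\infty}\Phi_c(\rho_J,\mu_J)\ge C^{-1}d_H^{\,\vartheta}$.*

For $p\ge2$ the second term in (i) is redundant, so $\vartheta$ is the optimal exponent. The value of $m$ at which $\vartheta$ vanishes is also the threshold for exact uniqueness on these supports.

**Theorem 1.6.** *Let $d,s,p,m,c$ be as in Theorem 1.3. Potentials are unique for every lower $s$-regular $\rho$ whose support satisfies Assumption 1.4, and every $\mu$ with finite $m$-th moment, if and only if $m\ge2(p-1)(s-1)$.*

A bound on the curvature of the connecting arcs therefore replaces the ambient dimension in Theorem 1.3 by $2$.

### 1.3. Counting approximate supergradients

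We describe heuristically where the threshold comes from. Put $q=m/(p-1)$, so that the gradients of the potentials lie in $L^q(\rho)$. Suppose that $f=\phi_0-\phi_1$ increases by $1$ along a rectifiable curve in $\operatorname{spt}\rho$.

Points at distance $r$ from the curve, with gradients of size $\Lambda$, determine $f$ on the curve to precision $\delta=\Lambda r$. To each of the $1/\delta$ distinguishable values of $f$ corresponds a connected set of common $\delta$-supergradients of $\phi_0$ and $\phi_1$. These sets are unbounded, and rectifiability keeps them a fixed distance apart. They all cross a $(d-1)$-dimensional disc of radius about $\Lambda$, so $1/\delta\lesssim\Lambda^{d-1}$, that is, $r\gtrsim\Lambda^{-d}$. A tube of this radius around the curve has mass at least $r^{s-1}$. It contributes at least $\Lambda^{q-d(s-1)}$ to the $q$-th moment of the gradients, which cannot happen for arbitrarily large $\Lambda$ if $q\ge d(s-1)$.

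The difficulty is that $f$ may increase only on a very short part of the curve, so that most of the tube is irrelevant. We show that a rapid increase produces a long *segment* of approximate supergradients in the disc. The room taken up by these segments compensates for the missing mass.

### 1.4. Related works

The classical criterion [8, Proposition 7.18] requires $\operatorname{spt}\rho$ to be the closure of a connected open set and the target to be bounded. Unbounded targets are allowed in [1, Appendix B] and [2, Corollary 2.7], which rely on the interior regularity theory of [6], and in [9]. These results use connectedness of the interior of the support, where potentials are locally Lipschitz. In our examples the connecting curves pass through the boundary of the convex hull, where this regularity fails. The relevance of boundedness of $h'$ to continuity of potentials is noted in [9].

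The closest work is [4]. Theorem 1.1(i) is a small modification of its uniqueness proof, and Section 5.1 uses its idea of summing second differences of the cost along a curve. In [4, Remark 3.3], unbounded targets are allowed for arcs that stay in the interior of the convex hull, and for globally $\mathcal C^{1,\alpha}$ costs and arcs with $BV$ velocity. The sequel [5] concerns primal solutions for compactly supported measures. We know of no earlier moment criterion or counterexample for Question (I).

Delalande and Mérigot [3] use Morrey's inequality to derive Hölder continuity of Brenier potentials from target moments. Our Lemma 2.2 is a version of this, proved by the standard chaining argument for Sobolev functions on metric spaces [7]. The examples of Section 4 are in the spirit of Whitney's function that is non-constant on a connected set of critical points [11], although our curves have finite length.

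### 1.5. Open problems

Lower $s$-regularity implies lower $s'$-regularity for $s'>s$. For $s\le2$, Theorem 1.3 therefore gives uniqueness when $m\ge p$ and $m>(p-1)d$. Our counterexamples exist for every $s>1$. This identifies the threshold at $s=2$, but not the behaviour at the threshold.

**Open problem 1.** What happens for $s=2$ and $m=(p-1)d\ge p$? What is the threshold for $1\le s<2$?

**Open problem 2.** What are the optimal exponents in Theorems 1.5 and 1.6 under the variable-speed condition [4, Assumption 1.4]?

### 1.6. Structure of the paper

- Section 2 collects basic facts about potentials for unbounded targets.
- Section 3 proves Theorem 1.1 and the uniqueness half of Theorem 1.3.
- Section 4 constructs the counterexamples, using a curve built in Appendix A.
- Section 5 proves Theorems 1.5 and 1.6.

## 2. Kantorovich potentials

### 2.1. The compatibility condition

Write $K=\operatorname{spt}\rho$. Fix an optimal plan $\gamma$ and two optimal pairs $(\phi_l,\psi_l)$, $l=0,1$, and put $f=\phi_0-\phi_1$. There is a Borel set $\Gamma\subseteq\operatorname{spt}\gamma$ of full measure on which $\phi_l\oplus\psi_l=c$ for both $l$. It is dense in $\operatorname{spt}\gamma$, and its first projection $K_\Gamma$ is dense in $K$. The dual constraint gives
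$$\phi_l(x')-\phi_l(x)\le c(x',y)-c(x,y)\qquad\text{for }(x,y)\in\Gamma,\ x'\in K_\Gamma. \tag{2.1}$$
If $f$ is constant on $K_\Gamma$, then $\psi_1-\psi_0$ equals the same constant $\mu$-a.e. It is therefore enough to study $f$.

All our examples come from the following observation.

**Lemma 2.1.** *Let $c$ be as in Theorem 1.1(ii), and let $\rho$ be concentrated on a bounded Borel set $X$. Let $v:X\to\mathbb R^d$ be Borel, choose a Borel map $T$ with $\nabla_xc(x,T(x))=v(x)$, and put $\mu=T_\#\rho$. Assume (1.2). Then every bounded Borel function $\phi$ on $X$ with*
$$\phi(x')\le\phi(x)+\langle v(x),x'-x\rangle\qquad\text{for all }x,x'\in X, \tag{2.2}$$
*extended by $-\infty$, belongs to $\Phi_c(\rho,\mu)$.*

*Proof.* Such a $T$ exists because $h'$ is non-decreasing and maps onto $[0,\infty)$. Put $\psi(y)=\inf_{x\in X}[c(x,y)-\phi(x)]$. This function is continuous, and it is integrable by (1.2). By (2.2) and convexity of $c(\cdot,y)$, the infimum defining $\psi(T(x))$ is attained at $x$. Hence $\phi\oplus\psi=c$ on the graph of $T$, and the pair is optimal. ∎

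For $c=|x-y|^p$ we have $|T(x)-x|^{p-1}=|v(x)|/p$, so
$$\int|y|^md\mu\lesssim1+\int|v|^{m/(p-1)}d\rho . \tag{2.3}$$

### 2.2. Choosing continuous representatives

For the rest of Section 2, let $c=|x-y|^p$ and let $\rho$ be lower $s$-regular. Fix a closed ball $\mathcal B\supseteq K$ of radius at least $1$, and put
$$w(y)=\max_{x\in\mathcal B}|\nabla_xc(x,y)|\asymp(1+|y|)^{p-1}.$$
Assume that $w\in L^q(\mu)$ for some $q>s$. For $A\ge0$ define a finite measure on $K$ by
$$\mathcal E_A(U)=\int_{U\times\mathbb R^d}w(y)^q\,\mathbf 1_{\{w(y)>A\}}\,d\gamma(x,y).$$
Its total mass tends to $0$ as $A\to\infty$.

**Lemma 2.2.** *Let $z\in K$, $0<r\le1$ and $\Lambda>0$. Suppose that*
$$\Lambda\ge A\quad\text{and}\quad\mathcal E_A(B_{2r}(z))\le\kappa\Lambda^qr^s. \tag{2.4}$$
*Then there is $(x,y)\in\Gamma$ with $x\in B_r(z)$ and $w(y)\le\Lambda$. Moreover, each $\phi_l$ has oscillation at most $C(s,q)\Lambda r$ on $K_\Gamma\cap B_r(z)$.*

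*Proof.* Let $z'\in K\cap B_r(z)$ and $j\ge0$. There is $(x_j,y_j)\in\Gamma$ with $|x_j-z'|<2^{-j}r$ and $w(y_j)\le2^{js/q}\Lambda$. Otherwise lower regularity would give $\mathcal E_A(B_{2^{-j}r}(z'))>\kappa\Lambda^qr^s$. The case $z'=z$, $j=0$ is the first claim.

By (2.1), for $(x,y),(x',y')\in\Gamma$,
$$|\phi_l(x)-\phi_l(x')|\le\max\{w(y),w(y')\}\,|x-x'|. \tag{2.5}$$
If $z'\in K_\Gamma$, this shows that $\phi_l(x_j)\to\phi_l(z')$, and that
$$|\phi_l(z')-\phi_l(x_0)|\le C\sum_{j\ge0}2^{-j(1-s/q)}\Lambda r\le C\Lambda r.$$
The points $x_0$ obtained from two choices of $z'$ are within $4r$ of each other. A last application of (2.5) finishes the proof. ∎

Condition (2.4) always holds with $A=0$ and $\Lambda=(\mathcal E_0(K)/\kappa r^s)^{1/q}$. Hence $\phi_l|_{K_\Gamma}$ extends to $K$, with
$$|\phi_l(x)-\phi_l(x')|\le C|x-x'|^{1-s/q}. \tag{2.6}$$
For $|x-x'|\ge1$, use the two chains above with $r=1$. The constant depends only on $s,q,\kappa,\mathcal B$ and a bound for $\|w\|_{L^q(\mu)}$.

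We use these continuous representatives from now on, and replace $\psi_l$ by the continuous function $\min_{x\in K}[c(x,\cdot)-\phi_l(x)]$. Then (2.1) holds for all $(x,y)\in\operatorname{spt}\gamma$ and $x'\in K$, and $\phi_l\oplus\psi_l=c$ on $\operatorname{spt}\gamma$.

### 2.3. Common approximate superdifferentials

For $z\in K$ and $\delta>0$ put
$$Y_\delta(z)=\{y\in\mathbb R^d:\ c(z,y)-\phi_l(z)-\psi_l(y)<\delta\ \text{ for }l=0,1\},\qquad Y_0(z)=\bigcap_{\delta>0}Y_\delta(z).$$
Let $C_0=C(s,q)+2$. Lemma 2.2 shows that, under (2.4),
$$\operatorname*{osc}_{K\cap B_r(z)}f\le2C_0\Lambda r,\qquad Y_{C_0\Lambda r}(z)\cap\{w\le\Lambda\}\ne\emptyset. \tag{2.7}$$
Indeed, for the pair $(x,y)$ of that lemma, $c(z,y)-\phi_l(z)-\psi_l(y)=c(z,y)-c(x,y)+\phi_l(x)-\phi_l(z)$.

Taking $A=0$ and $r\to0$ as above, we see that $Y_\delta(z)\neq\emptyset$ for every $\delta>0$. The set $Y_0(z)$ may be empty, and points where this happens account for almost every value of $f$ along a curve.

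**Lemma 2.3.** *Let $\omega:[0,L]\to K$ be $1$-Lipschitz and $F=f\circ\omega$. Then $F(\{t:Y_0(\omega(t))\ne\emptyset\})$ is Lebesgue null.*

*Proof.* Fix a closed ball $Y\subseteq\mathbb R^d$ and $\eta>0$. Cover $Y$ by finitely many compact sets $Q$ such that $|\nabla_xc(x,y)-\nabla_xc(x,y')|\le\eta$ for $x\in\mathcal B$ and $y,y'\in Q$. If $y\in Y_0(z)\cap Q$ and $y'\in Y_0(z')\cap Q$, then
$$f(z')-f(z)\le c(z',y)-c(z,y)+c(z,y')-c(z',y')\le\eta|z-z'|.$$
So $F$ is $\eta$-Lipschitz on each of the closed sets $\{t:Y_0(\omega(t))\cap Q\ne\emptyset\}$. After making these sets disjoint, we see that the image of their union has measure at most $\eta L$. Let $\eta\to0$, and then exhaust $\mathbb R^d$ by balls $Y$. ∎

## 3. Qualitative uniqueness

### 3.1. Proof of Theorem 1.1: Radial convex costs

(i) The map $z\mapsto h'(|z|)z/|z|$ is bounded and uniformly continuous. Let $\varpi$ be a continuous modulus of continuity for it. By (2.1), each $\phi_l$ is Lipschitz on $K_\Gamma$, and so extends to $K$.

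Given $z\in K$, choose $(x_n,y_n)\in\Gamma$ such that $x_n\to z$ and $\nabla_xc(x_n,y_n)$ converges to some $v$. Passing to the limit in (2.1) gives
$$\phi_l(x)-\phi_l(z)\le\langle v,x-z\rangle+|x-z|\,\varpi(|x-z|)\qquad(x\in K,\ l=0,1).$$
Let $\omega$ be a Lipschitz curve in $K$, and let $t$ be an interior time at which $\omega$ and both $\phi_l\circ\omega$ are differentiable. The inequality with $z=\omega(t)$ shows that both derivatives equal $\langle v,\dot\omega(t)\rangle$. Hence $f$ is constant along $\omega$, and therefore on $K$.

(ii) We work in a coordinate plane. For $0<|\sigma|\le1$ put $x_\sigma=(\sigma,\sigma^2)$ and $v(x_\sigma)=\sigma^{-2}(-2\sigma,1)$. Then
$$\langle v(x_\sigma),x_{\sigma'}-x_\sigma\rangle=(\sigma'-\sigma)^2/\sigma^2 .$$
This is non-negative, and it is at least $1$ when $\sigma\sigma'<0$. Thus both $0$ and $\mathbf 1_{\{\sigma>0\}}$ satisfy (2.2).

Let $T$ be as in Lemma 2.1, and give $\rho$ a density in $\sigma$ proportional to $[1+W(|T(x_\sigma)|)+h(2|T(x_\sigma)|)]^{-1}$. Then $\int W(|y|)\,d\mu<\infty$, and (1.2) holds because $c(x,y)\le h(2|x|)+h(2|y|)$. Lemma 2.1 shows that both functions are optimal. ∎

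### 3.2. Supergradients in a hyperplane

In Sections 3.2 and 3.3 we prove that (b) implies (a) in Theorem 1.3. Put
$$q=d(s-1)>s.$$
Then $w\in L^q(\mu)$, so Section 2 applies. Suppose, for a contradiction, that $F=f\circ\omega$ is non-constant for some $1$-Lipschitz curve $\omega$ in $K$.

We first localise. After exchanging $\phi_0$ and $\phi_1$ if necessary, $F$ takes a value larger than $F(0)$ outside the null set of Lemma 2.3. Let $t_0$ be the first time at which it takes this value, and put $z_0=\omega(t_0)$. Then $Y_0(z_0)=\emptyset$, and $F(t)<F(t_0)$ for $t<t_0$. By compactness and continuity,
$$\inf\{|y|:y\in Y_\delta(z)\}\to\infty\qquad\text{as }(z,\delta)\to(z_0,0).$$

For large $|y|$ we have $|\nabla_xc|\asymp|y|^{p-1}$ and $|\nabla^2_xc|\lesssim|y|^{p-2}$ on $\mathcal B$. Fix $\lambda>0$. If $(z,\delta)$ is close enough to $(z_0,0)$, then for every $y\in Y_\delta(z)$ the vector $v=\nabla_xc(z,y)$ is as large as we wish, and
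$$\phi_l(x)\le\phi_l(z)+\langle v,x-z\rangle+\lambda|v||x-z|^2+\delta\qquad(x\in K,\ l=0,1). \tag{3.1}$$
We now choose $\lambda$, a unit vector $e$ and a number $b\in(0,1]$.

*Flat case.* If $K$ lies in a hyperplane, let $e$ be normal to it and put $b=\lambda=1$.

*Non-flat case.* Otherwise $\operatorname{conv}K$ contains a closed ball of some centre $x_*$ and radius $2r_*$. Put $b=r_*/\operatorname{diam}K$. For $\lambda$ small and $|v|$ large, (3.1) and the boundedness of $\phi_0$ give $\langle v,x-z\rangle\ge-r_*|v|/2$ on $K$, hence on $\operatorname{conv}K$. Take $x=x_*-2r_*v/|v|$. If $|z-z_0|\le r_*/2$, we obtain $\langle v,x_*-z_0\rangle\ge r_*|v|$. Letting $e$ be the direction of $x_*-z_0$, we get
$$\langle v,e\rangle\ge b|v|. \tag{3.2}$$
We also require $\lambda\le b/3$.

Restrict $\omega$ to a short interval ending at $t_0$, and rename this interval $[0,L]$. Then $F(0)<F(L)$ and $|\omega-z_0|\le1/4$. Moreover, there is $\delta_*>0$ such that (3.1), and (3.2) in the non-flat case, hold whenever $z$ is on the curve, $\delta\le\delta_*$ and $y\in Y_\delta(z)$.

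For $\Lambda>0$ put $\phi_l^\Lambda=\phi_l-\Lambda|\cdot-z_0|^2$, and define
$$S^\Lambda_\delta(z)=\{\xi:\ \phi_l^\Lambda(x)\le\phi^\Lambda_l(z)+\langle\xi,x-z\rangle+\delta\ \text{ for all }x\in K,\ l=0,1\},$$
$$H_\Lambda=\{\xi:\ \langle\xi,e\rangle=2\Lambda,\ |\xi|\le4\Lambda/b\}.$$
Both sets are convex. If $\xi\in S^\Lambda_\delta(z)$ and $\xi'\in S^\Lambda_{\delta'}(z')$, then with $D=\delta+\delta'+|z-z'||\xi-\xi'|$,
$$|f(z)-f(z')|\le D\qquad\text{and}\qquad[\xi,\xi']\subseteq S_D^\Lambda(z). \tag{3.3}$$
For the first claim, add the inequality for $\phi_0^\Lambda$ at $z$, tested at $z'$, to that for $\phi_1^\Lambda$ at $z'$, tested at $z$. Then exchange the roles of the two potentials. For the second claim, note that
$$\phi_l^\Lambda(x)\le\phi_l^\Lambda(z')+\langle\xi',x-z'\rangle+\delta'\le\phi_l^\Lambda(z)+\langle\xi',x-z\rangle+\langle\xi-\xi',z'-z\rangle+\delta+\delta'.$$

**Lemma 3.1.** *Let $0<\delta\le\delta_*$, and let $J\subseteq[0,L]$ be an interval on which $F$ is not constant. Suppose that $Y_\delta(\omega(t))$ meets $\{w\le\Lambda\}$ for some $t\in J$. Then $S_\delta^\Lambda(z)\cap H_\Lambda\ne\emptyset$ for some $z\in\omega(J)$.*

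*Proof.* If $v$ satisfies (3.1) with $\Lambda$ in place of the coefficient $\lambda|v|$, then expanding the square shows that
$$\xi=v-2\Lambda(z-z_0)\in S^\Lambda_\delta(z).$$
Note that $|\xi-v|\le\Lambda/2$.

In the flat case, the hypothesis therefore gives $\xi\in S_\delta^\Lambda(\omega(t))$ with $|\xi|\le3\Lambda/2$. This set is invariant under translations in the direction $e$, so it meets $H_\Lambda$.

In the non-flat case, put $G(z,y)=\langle\nabla_xc(z,y)-2\Lambda(z-z_0),e\rangle-2\Lambda$, and consider
$$U_\pm=\{t\in J:\ \pm G(\omega(t),y)>0\text{ for some }y\in Y_\delta(\omega(t))\}.$$
These sets are relatively open, and $U_-\ne\emptyset$ by hypothesis. By Lemma 2.3 there is $t\in J$ with $Y_0(\omega(t))=\emptyset$. Any sequence $y_j\in Y_{1/j}(\omega(t))$ tends to infinity, so (3.2) gives $t\in U_+$.

Since $J$ is connected, either $U_-$ and $U_+$ intersect or some point lies in neither. As $Y_\delta$ is never empty, in both cases there are $z\in\omega(J)$ and $y_\pm\in Y_\delta(z)$ with $G(z,y_-)\le0\le G(z,y_+)$.

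Let $v_\pm=\nabla_xc(z,y_\pm)$. Choose a convex combination $v=(1-\theta)v_-+\theta v_+$ for which $\xi=v-2\Lambda(z-z_0)$ satisfies $\langle\xi,e\rangle=2\Lambda$. By (3.2),
$$(1-\theta)|v_-|+\theta|v_+|\le\frac{\langle v,e\rangle}b\le\frac{5\Lambda}{2b}.$$
Hence $\xi\in H_\Lambda$. The same combination of the inequalities (3.1) has quadratic coefficient at most $5\lambda\Lambda/(2b)\le\Lambda$, so $\xi\in S_\delta^\Lambda(z)$. ∎

### 3.3. Proof of Theorem 1.3: Sufficiency of the moment condition

**Step 1: Scales.** Since $s>2$, we can fix $\varepsilon\in(0,1)$ with
$$\varepsilon s<q-s,\qquad 2\varepsilon<(d-1-\varepsilon)(s-2). \tag{3.4}$$
We will choose $\eta>0$ small, then $A$ large, and finally $\delta>0$ small. Implicit constants below do not depend on $\eta$, $A$, $\delta$ or $n$. For $n\ge0$ put
$$\Lambda_n=2^n(\eta/\delta)^{1/(d-1)},\qquad\delta_n=2^{-\varepsilon n}\delta,\qquad r_n=\delta_n/\Lambda_n,\qquad\theta_n=\kappa\Lambda_n^qr_n^s,$$
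$$P_n=\{z\in K:\ \mathcal E_A(B_{2r_n}(z))\le\theta_n\}.$$
For small $\delta$ we have $\Lambda_0\ge\max\{A,1\}$, $r_0\le1$ and $C_0\delta\le\delta_*$.

The sets $P_n$ are closed. By (3.4), $\theta_n$ increases geometrically, so $P_n\subseteq P_{n+1}$, and $P_n=K$ for large $n$. By (2.7),
$$z\in P_n\quad\Longrightarrow\quad\operatorname*{osc}_{K\cap B_{r_n}(z)}f\le2C_0\delta_n\ \text{ and }\ Y_{C_0\delta_n}(z)\cap\{w\le\Lambda_n\}\ne\emptyset. \tag{3.5}$$

**Step 2: Windows.** For $a\in[F(0),F(L)]$, let $\tau(a)$ be the first time at which $F=a$. The function $\tau$ is increasing and bounded, hence differentiable almost everywhere. So there are $B>0$ and a set $V$ of positive measure, with $\inf V>F(0)$, such that
$$|\tau(a)-\tau(a')|\le B|a-a'|\qquad\text{for }a\in V,\ a'\in[F(0),F(L)].$$

Put $C_1=2C_0+3$ and $\Delta=2C_1\sum_{n\ge0}\delta_n$. Then $\Delta\asymp\delta$ and $\Delta>4C_0\delta$. Let $a_1,\dots,a_N$ be a maximal $2\Delta$-separated subset of $V$, so that
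$$N\delta\gtrsim1. \tag{3.6}$$
The *window* $I_i$ is the closed interval from the last time before $\tau(a_i)$ at which $F=a_i-\Delta$, up to $\tau(a_i)$. It satisfies $F(I_i)=[a_i-\Delta,a_i]$ and $I_i\subseteq[\tau(a_i-\Delta),\tau(a_i)]$.

For $i\ne j$, $z\in\omega(I_i)$ and $z'\in\omega(I_j)$, it follows that
$$|f(z)-f(z')|\ge\tfrac12|a_i-a_j|\ge\Delta,\qquad|z-z'|\le2B|a_i-a_j|. \tag{3.7}$$
Together with (3.3), this gives for such $z,z'$
$$\xi\in S_\sigma^\Lambda(z),\quad\xi'\in S_{\sigma'}^\Lambda(z'),\quad\sigma+\sigma'\le\tfrac14|a_i-a_j|\quad\Longrightarrow\quad|\xi-\xi'|\ge\frac1{8B}. \tag{3.8}$$

Call a window *low* if $\omega(I_i)$ meets $P_0$. For each low window, (3.5) and Lemma 3.1 give a point of $S^{\Lambda_0}_{C_0\delta}(z)\cap H_{\Lambda_0}$ with $z\in\omega(I_i)$. By (3.8), these points are $1/(8B)$-separated. The number of low windows therefore satisfies
$$N_{\rm low}\lesssim\Lambda_0^{d-1}=\eta/\delta. \tag{3.9}$$

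**Step 3: Assigning a level to the other windows.** We claim that each remaining window contains, for some $n\ge0$, a closed interval $J_i$ such that:

1. both endpoints of $J_i$ are mapped by $\omega$ into $P_{n+1}$;
2. the interior of $J_i$ is mapped outside $P_n$;
3. the values of $F$ at the two endpoints differ by at least $C_1\delta_n$.

Let $n_0\ge1$ be the first index for which $\omega(I_i)$ meets $P_{n_0}$, say at time $t_*$. At one end of $I_i$, the value of $F$ differs from $F(t_*)$ by at least $\Delta/2$. Suppose this is the right end; the other case is symmetric.

Put $t_{n_0-1}=t_*$. For $n\ge n_0$, let $t_n$ be the last time in $I_i$ at which $\omega\in P_n$. These times are non-decreasing and eventually equal the right endpoint. Thus
$$\sum_{n\ge n_0-1}|F(t_{n+1})-F(t_n)|\ge\Delta/2=C_1\sum_{n\ge0}\delta_n .$$
Some interval $[t_n,t_{n+1}]$ therefore has property 3, and it has properties 1 and 2 by construction.

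Fix one such $n$ for each window and call it the *level* of the window. Let $\mathcal I_n$ index the windows of level $n$. Put $N_n=\#\mathcal I_n$ and $R_i=\operatorname{diam}\omega(J_i)$.

**Step 4: Few arcs are short.** We show that, for every $R>0$,
$$\#\{i\in\mathcal I_n:R_i\le R\}\lesssim R\,\Lambda_n^{d-1}/\delta_n. \tag{3.10}$$

Write $\Lambda=\Lambda_{n+1}$. From each endpoint of $J_i$, move inwards until $F$ has first changed by $\delta_n$. By (3.5), Lemma 3.1 applies to the two resulting intervals. It gives $z_i,z_i'\in\omega(J_i)$ and
$$\xi_i\in S^\Lambda_{C_0\delta_n}(z_i)\cap H_\Lambda,\qquad\xi_i'\in S^\Lambda_{C_0\delta_n}(z'_i)\cap H_\Lambda,\qquad|f(z_i)-f(z_i')|\ge(C_1-2)\delta_n .$$
Put $D_i=|z_i-z_i'||\xi_i-\xi_i'|$. By (3.3),
$$D_i\ge\delta_n,\qquad[\xi_i,\xi_i']\subseteq S^\Lambda_{C_1D_i}(z_i)\cap H_\Lambda .$$

For the indices counted in (3.10), consider the intervals with centre $a_i$ and radius $4C_1D_i$. Select a disjoint subfamily greedily, in order of decreasing radius. Every $a_j$ under consideration lies within $8C_1D_i$ of some selected $a_i$. The $a_j$ are $2\Delta$-separated and $D_i\ge\delta_n$, so each selected index accounts for $\lesssim D_i/\delta_n$ indices. Hence
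$$\#\{i\in\mathcal I_n:R_i\le R\}\lesssim\sum_{i\text{ selected}}\frac{D_i}{\delta_n}\le\frac R{\delta_n}\sum_{i\text{ selected}}|\xi_i-\xi_i'| .$$

By (3.8), the selected segments are at mutual distance at least $1/(8B)$. Their open $1/(16B)$-neighbourhoods in the hyperplane containing $H_\Lambda$ are disjoint, and have $(d-1)$-dimensional volume $\gtrsim|\xi_i-\xi_i'|$. The last sum is therefore $\lesssim\Lambda^{d-1}$, which proves (3.10).

**Step 5: Few arcs are long.** We show that
$$\sum_{i\in\mathcal I_n}R_i\lesssim\mathcal E_A(K)\,r_n/\theta_n. \tag{3.11}$$

For $j\ge n$, tile $\mathbb R^d$ by closed cubes of diameter $r_{j+1}/2$. Let $\mathcal Q_j$ consist of the cubes that meet $P_{j+1}\setminus P_j$. Each contains a point $z$ with $\mathcal E_A(B_{2r_j}(z))>\theta_j$. These balls, one for each cube, have bounded overlap because $r_j\le4r_{j+1}$. So $\#\mathcal Q_j\lesssim\mathcal E_A(K)/\theta_j$.

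By (3.5) at index $j+1$, the oscillation of $f$ on such a cube is at most $2C_0\delta<\Delta$. By (3.7), the cube meets $\omega(I_i)$ for at most one $i$.

For $i\in\mathcal I_n$, the connected set $\omega(\operatorname{int}J_i)$ avoids $P_n$, so it is covered by the finite family $\bigcup_{j\ge n}\mathcal Q_j$. Its diameter $R_i$ is at most the sum of the diameters of the cubes it meets. Consequently
$$\sum_{i\in\mathcal I_n}R_i\lesssim\sum_{j\ge n}r_j\,\#\mathcal Q_j\lesssim\mathcal E_A(K)\sum_{j\ge n}r_j/\theta_j .$$
Summing the geometric series gives (3.11).

**Step 6: Conclusion.** By (3.10) and (3.11), for every $R>0$,
$$N_n\lesssim\frac{R\Lambda_n^{d-1}}{\delta_n}+\frac{\mathcal E_A(K)\,r_n}{R\,\theta_n}.$$
We optimise in $R$ and use $d-2+s-q=-(d-1)(s-2)$. This gives
$$N_n\lesssim\Big(\mathcal E_A(K)\,\Lambda_n^{d-2+s-q}\,\delta_n^{-s}\Big)^{1/2}=\mathcal E_A(K)^{1/2}\,\delta_n^{-1}\big(\Lambda_n^{d-1}\delta_n\big)^{-(s-2)/2}.$$
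Now $\Lambda_n^{d-1}\delta_n=\eta\,2^{(d-1-\varepsilon)n}$, so by (3.4) these bounds are summable in $n$. With (3.6) and (3.9), we obtain
$$1\lesssim N\delta=\delta N_{\rm low}+\delta\sum_{n\ge0}N_n\lesssim\eta+\eta^{-(s-2)/2}\,\mathcal E_A(K)^{1/2}.$$
Choosing $\eta$ small and then $A$ large gives a contradiction. Thus $f$ is constant along every rectifiable curve in $K$, and hence on $K$. ∎

## 4. Examples of non-uniqueness

Write $d=k+1$. For a differentiable function $g$, put $D_g(u',u)=g(u')-g(u)-\langle\nabla g(u),u'-u\rangle$. The support of our source will consist of a curve on the graph of a convex function $g$, with countably many trees attached above it.

### 4.1. Construction of the support

**Lemma 4.1.** *Let $k\ge1$ and $0<\beta<k/(k+1)$, or let $k=1$ and $\beta=1/2$. There exist constants $L,c_0>0$ and $\alpha>1$, a bi-Lipschitz curve $\zeta:[0,L]\to\mathbb R^k$, a continuous non-decreasing surjection $\chi:[0,L]\to[0,1]$, and a convex $g\in\mathcal C^1(\mathbb R^k)$, such that:*

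*(a) $|\chi(\sigma)-\chi(\sigma')|\lesssim|\sigma-\sigma'|^{\alpha\beta}$.*

*(b) If $\chi(\sigma)\ne\chi(\sigma')$ and $|u-\zeta(\sigma)|,\,|u'-\zeta(\sigma')|\le c_0|\sigma-\sigma'|$, then $D_g(u',u)\gtrsim|\sigma-\sigma'|^\alpha$.*

For $k=1$ and $\beta=1/2$, take $L=1$, $\zeta=\chi=\mathrm{Id}$, $g(u)=u^2$ and $\alpha=2$. We call this the *parabolic case*. The other cases are proved in Appendix A.

For $j\ge0$ put $r_j=2^{-j/\beta}$ and $\mathcal D_j=2^{-j}\mathbb Z\cap[0,1]$. Note that $r_{j+1}\le r_j/2$. For each dyadic rational $a\in[0,1]$, fix $\sigma_a$ with $\chi(\sigma_a)=a$. In the $(\sigma,t)$-plane, the *pieces of generation $j$* with *label* $a\in\mathcal D_j$ are

- the *bar* $\{\sigma:|\chi(\sigma)-a|\le2^{-j}/3\}\times\{r_j\}$;
- the *stem* $\{\sigma_a\}\times(r_{j+1},r_j]$.

Let $\Sigma$ be the union of all pieces. Since $\mathcal D_j\subseteq\mathcal D_{j+1}$, the stems with label $a$ form one vertical segment. It joins all bars with that label to the *base* $[0,L]\times\{0\}$. We record two facts.

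**(S1)** Generation $j$ has $\lesssim2^j$ pieces, of total length $\lesssim1$, and each piece has length $\gtrsim r_j$. Indeed, bars of one generation are disjoint, and $\chi$ varies by at least $2^{-j}/3$ along each, so Lemma 4.1(a) bounds their length from below.

**(S2)** For all $\sigma$ and $j$, one of $(\sigma,r_j)$ and $(\sigma,r_{j+1})$ lies on a bar. Indeed, a number in $[0,1]$ farther than $2^{-j}/3$ from $\mathcal D_j$ is within $2^{-j}/6$ of $\mathcal D_{j+1}$.

The map $\Xi(u,\theta)=(u,g(u)+\theta)$ of $\mathbb R^k\times\mathbb R$ preserves volume and is bi-Lipschitz on bounded sets. For $0\le\eta\le1/100$ define
$$X_\eta=\bigcup_{(\sigma,t)\in\Sigma}\Xi\Big(\overline B_{\eta t}\big(\zeta(\sigma),t\big)\Big),\qquad K_\eta=X_\eta\cup\Xi\big(\zeta([0,L])\times\{0\}\big).$$
The set $K_\eta$ is compact and rectifiably connected. The set $K_0$ is a bi-Lipschitz copy of $\Sigma$ together with the base.

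### 4.2. Two potentials

For $x=\Xi(u,\theta)$ with $\theta>0$, put $U(x)=-\theta^\beta$. If also $x'=\Xi(u',\theta')$ with $\theta'>0$, direct computation gives
$$D_U(x',x)=\beta\theta^{\beta-1}D_g(u',u)+\theta^\beta\,\Theta(\theta'/\theta),\qquad\Theta(\varrho)=1-\beta+\beta\varrho-\varrho^\beta. \tag{4.1}$$
The function $\Theta$ is convex and non-negative, vanishes only at $1$, and satisfies $\varrho^\beta\lesssim1+\Theta(\varrho)$.

**Lemma 4.2.** *There is $C_2>0$ such that the following holds for all sufficiently small $\eta\ge0$. If $x,x'\in X_\eta$ come from balls around points $(\sigma,t),(\sigma',t')\in\Sigma$ with labels $a,a'$, then*
$$|a-a'|\le C_2D_U(x',x).$$

*Proof.* We may assume $a\ne a'$. Write $x=\Xi(u,\theta)$ and $x'=\Xi(u',\theta')$, and abbreviate
$$D_g=D_g(u',u),\qquad D_U=D_U(x',x),\qquad E=|\chi(\sigma)-\chi(\sigma')|.$$
If $c_0|\sigma-\sigma'|\ge\eta(t+t')$, Lemma 4.1 gives $E\lesssim D_g^\beta$. Otherwise part (a) alone gives $E\lesssim(\eta(t+t'))^{\beta}$, because $\alpha>1$. In both cases,
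$$E\lesssim D_g^\beta+\eta^\beta(t+t')^\beta, \tag{4.2}$$
with a constant independent of $\eta$.

We next show that
$$D_U\gtrsim t^\beta. \tag{4.3}$$
If $t'/t\notin[3/4,4/3]$, then $\theta'/\theta$ is bounded away from $1$, and the second term of (4.1) gives (4.3). Suppose instead that $t'/t\in[3/4,4/3]$. There are two cases.

- One of the two points of $\Sigma$ lies on a bar, say of generation $i$. The other then lies on a bar of generation $i$, or on a stem of generation $i-1$ or $i$. Thus $a,a'\in\mathcal D_i$, and $E\ge2^{-i}/3\ge t^\beta/4$.
- Both lie on stems. If $t\in(r_{j+1},r_j]$, then $a,a'\in\mathcal D_{j+1}$, and $E=|a-a'|\ge2^{-j-1}\ge t^\beta/2$.

For small $\eta$, (4.2) now yields $D_g\gtrsim t$, and the first term of (4.1) gives (4.3).

Finally, $|\chi(\sigma)-a|\le t^\beta$ and $|\chi(\sigma')-a'|\le t'^\beta$. By (4.2),
$$|a-a'|\lesssim D_g^\beta+\theta^\beta+\theta'^\beta.$$
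Concavity of the $\beta$-th power gives $D_g^\beta\le\beta\theta^{\beta-1}D_g+\theta^\beta\le D_U+\theta^\beta$. The last property of $\Theta$ gives $\theta'^\beta\lesssim\theta^\beta+D_U$. By (4.3), all these terms are $\lesssim D_U$. ∎

Taking $x=x'$ shows that the label is a well-defined function $a(x)$ on $X_\eta$, and it is clearly Borel. Put
$$v=-\nabla U,\qquad\phi_0=-U,\qquad\phi_1=-U+a/C_2. \tag{4.4}$$
By (4.1) and Lemma 4.2, both $\phi_0$ and $\phi_1$ satisfy (2.2) on $X_\eta$ with this $v$. On the part of $X_\eta$ coming from generation $j$,
$$|v|\lesssim r_j^{\beta-1}. \tag{4.5}$$

### 4.3. Proof of Theorem 1.3: Necessity of the moment condition

Let $s>1$. Give each piece of generation $j$ the measure $r_j^{s-1}\mathcal H^1$. Transfer the sum of these measures to $X_0$ and normalise it, obtaining a probability measure $\rho$. By (S1), generation $j$ has mass $\lesssim r_j^{s-1}$.

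We check lower $s$-regularity in the $(\sigma,t)$-plane. Take a point of $\overline\Sigma$ and a radius $r\le1$. Let $i$ be the first index with $r_i\le r/4$, so that $r_i\asymp r$.

- If the point lies in the closure of a piece of generation $j\le i+1$, then by (S1) this piece gives the ball mass $\gtrsim r_j^{s-1}r\gtrsim r^s$.
- Otherwise its height is at most $r_i$. By (S2) it is within $r/4$ of a bar of generation $i$ or $i+1$, and this bar gives the ball mass $\gtrsim r^s$.

So $\rho$ is lower $s$-regular and $\operatorname{spt}\rho=K_0$.

When $s=d$, we may instead fix a small $\eta>0$ and let $\rho$ be normalised Lebesgue measure on $K_\eta$. The base is then $\rho$-null. By (S1), generation $j$ is covered by $\lesssim1/r_j$ balls of radius $\lesssim r_j$, so it again has mass $\lesssim r_j^{d-1}$. The same two cases prove lower $d$-regularity. In the first, the point lies in one of the defining balls, of radius $\gtrsim r$. In the second, it is within $r/2$ of the centre of such a ball.

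For either choice of $\rho$, (4.5) gives
$$\int|v|^qd\rho\lesssim\sum_{j\ge0}r_j^{\,s-1-q(1-\beta)}. \tag{4.6}$$
Suppose that $q=m/(p-1)<d(s-1)$. Choose $\beta<(d-1)/d$ so close to $(d-1)/d$ that $q(1-\beta)<s-1$. The series converges, so by (2.3) the target $\mu$ of Lemma 2.1 has finite $m$-th moment. Since $m\ge p$, (1.2) holds.

By Lemma 2.1, both functions in (4.4) belong to $\Phi_c(\rho,\mu)$. Their difference $\phi_1-\phi_0$ takes each of the values $0$ and $1/C_2$ on a set of positive measure. Thus (a) fails, which completes the proof of Theorem 1.3. ∎

## 5. Quantitative uniqueness

Throughout this section $q=m/(p-1)$.

### 5.1. Proof of Theorem 1.5(i): Diameter bound for unbounded targets

We first derive an estimate that only requires $s\ge2$ and $q>s$. These inequalities hold here because $q>2(s-1)\ge s$. Use Section 2 with $\mathcal B=\overline B_{R+1}(0)$.

Let $x,x'\in K$. Choose a curve $\omega:[0,L]\to\Omega$ as in Assumption 1.4 whose endpoints are within $2d_H$ of $x$ and $x'$. When $d_H=0$, it suffices by continuity to consider $x,x'\in\Omega$.

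The interval $[0,L]$ splits into a bounded number of intervals whose interiors have $|\ddot\omega|$-mass at most $1/2$. On each of them, a fixed component of $\dot\omega$ is at least $1/2$. Therefore
$$\operatorname{Leb}\{t:\omega(t)\in B_r(z)\}\lesssim r\qquad\text{for all }z\in\mathbb R^d,\ r>0. \tag{5.1}$$

Let $\Lambda\ge1$ be such that $\epsilon_\Lambda:=\mu(w>\Lambda)<\kappa$. Let $G$ be the first projection of $\operatorname{spt}\gamma\cap\{w(y)\le\Lambda\}$, and put $r(t)=\operatorname{dist}(\omega(t),G)$. The set $G$ is compact and $\rho(K\setminus G)\le\epsilon_\Lambda$. In particular, $G$ meets every unit ball centred in $K$, so $r(t)\le2$.

If $r(t)>2d_H$, the ball $B_{r(t)}(\omega(t))$ avoids $G$ and contains a ball of radius $r(t)/2$ centred in $K$. By the Vitali lemma, choose disjoint balls from this family, with radii $\varrho_i$, whose five-fold dilates cover all the centres. Then $\sum\varrho_i^s\lesssim\epsilon_\Lambda$. When $\omega(t)$ lies in the $i$-th dilate, $r(t)\le6\varrho_i$. Hence (5.1) gives $\int_{\{r>2d_H\}}r^{s-1}dt\lesssim\epsilon_\Lambda$. Since $s\ge2$, Hölder's inequality yields
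$$\int_0^Lr(t)\,dt\lesssim d_H+\epsilon_\Lambda^{1/(s-1)}. \tag{5.2}$$

Fix a step size $\tau\in(0,1]$ and put $S=\tau^{-1}\int_0^Lr\,dt$. We claim that
$$|f(x)-f(x')|\lesssim\Lambda(S+\tau)+\tau^{p-1}+(d_H+\tau+S)^{1-s/q}. \tag{5.3}$$
If $L<2\tau$, this follows from (2.6). Otherwise, averaging over shifts gives $t_0\in[0,\tau)$ for which the points $t_i=t_0+i\tau$ of $[0,L]$, $i=0,\dots,n$, satisfy $\sum_ir(t_i)\le S$.

Choose $(x_i,y_i)\in\operatorname{spt}\gamma$ with $w(y_i)\le\Lambda$ and $|x_i-\omega(t_i)|=r(t_i)$. As in [4, Section 4], (2.1) gives
$$|f(x_n)-f(x_0)|\le\sum_{i=0}^{n-1}\big[c(x_{i+1},y_i)-c(x_i,y_i)+c(x_i,y_{i+1})-c(x_{i+1},y_{i+1})\big].$$
Replacing each $x_i$ by $\omega_i=\omega(t_i)$ changes the sum by at most $4\Lambda S$. We then group the terms according to $y_i$. The two end groups are each at most $\Lambda\tau$. For the others,
$$c(\omega_{i+1},y_i)-2c(\omega_i,y_i)+c(\omega_{i-1},y_i)\lesssim\Lambda|\omega_{i+1}-2\omega_i+\omega_{i-1}|+\Lambda\tau^2+\tau^p .$$
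This is Taylor's formula: for $p\ge2$ we have $|\nabla_x^2c|\lesssim w$ on $\mathcal B$, while for $p<2$ the gradient $\nabla_xc$ is globally $(p-1)$-Hölder.

Since $\sum_i|\omega_{i+1}-2\omega_i+\omega_{i-1}|\le2\tau|\ddot\omega|([0,L])$ and $n\le L/\tau$, we get
$$|f(x_n)-f(x_0)|\lesssim\Lambda(S+\tau)+\tau^{p-1}.$$
The points $x_0$ and $x_n$ are within $2d_H+\tau+S$ of $x$ and $x'$, so (2.6) completes the proof of (5.3).

*The case $d_H>0$.* Take $\tau=d_H^{1/2}$ and $\Lambda=Cd_H^{-(s-1)/q}$. For $C$ large, Markov's inequality gives $\epsilon_\Lambda\le\frac\kappa2d_H^{s-1}$. By (5.2), $S\lesssim d_H^{1/2}$. Then (5.3) becomes
$$|f(x)-f(x')|\lesssim d_H^{\frac12-\frac{s-1}q}+d_H^{\frac{p-1}2}+d_H^{\frac12-\frac s{2q}}.$$
The last term is at most the first, because $s\ge2$. This is the required bound.

*The case $d_H=0$.* We have $\epsilon_\Lambda=o(\Lambda^{-q})$ as $\Lambda\to\infty$. Since $q\ge2(s-1)$, (5.2) gives $\int r\,dt=o(\Lambda^{-2})$. Take $\tau=\eta/\Lambda$ with $\eta>0$ fixed, so that $S=o(1/\Lambda)$. Letting $\Lambda\to\infty$ in (5.3) gives $|f(x)-f(x')|\lesssim\eta$. As $\eta$ is arbitrary, $f$ is constant. ∎

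### 5.2. Proof of Theorem 1.5(ii): Optimality of the exponent

Let $\Omega$ be the set $K_0$ of the parabolic case, placed in a coordinate plane of $\mathbb R^d$. Any two of its points are joined by at most five arcs, running along a bar, the stems of one label, the base, the stems of another label, and a bar. Each arc is a vertical segment or a vertical translate of part of the parabola. Thus $\Omega$ satisfies Assumption 1.4.

For $J\ge1$, define $\rho_J$ as in Section 4.3, keeping only the generations $j\le J$. The normalising constants are bounded above and below. The proof of lower regularity applies with a constant independent of $J$, because its second case uses only generations older than that of the given point. By (S2),
$$0<d_H(\operatorname{spt}\rho_J,\Omega)\lesssim r_J.$$

Multiply $v,\phi_0,\phi_1$ in (4.4) by $r_J^\vartheta$, which preserves (2.2). Since $\beta=1/2$ and $q\vartheta=q/2-(s-1)>0$,
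$$\int|r_J^\vartheta v|^qd\rho_J\lesssim r_J^{q\vartheta}\sum_{j\le J}r_j^{-q\vartheta}\lesssim1 .$$
By (2.3), the corresponding targets $\mu_J$ have uniformly bounded $m$-th moments. By Lemma 2.1, both rescaled potentials are optimal. The labels $0$ and $1$ each carry positive mass, so
$$\operatorname{diam}_{L^\infty}\Phi_c(\rho_J,\mu_J)\ge\frac{r_J^\vartheta}{2C_2}\gtrsim d_H(\operatorname{spt}\rho_J,\Omega)^\vartheta .$$
Discarding finitely many $J$ ensures $d_H\le1$. ∎

### 5.3. Proof of Theorem 1.6: Arcs of bounded total curvature

Suppose that $q\ge2(s-1)$. Since $s>2$, we have $q>s$. The case $d_H=0$ of Section 5.1 used only these two inequalities for $q$, so it gives uniqueness.

Suppose that $q<2(s-1)$. Then (4.6) converges in the parabolic case $\beta=1/2$, and Section 4.3 gives a counterexample with support $K_0$. As shown in Section 5.2, this set satisfies Assumption 1.4. ∎

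## Appendix A. Proof of Lemma 4.1

Let $\beta<k/(k+1)$. Choose $\nu\in(0,1)$ close to $1$, and then $b\in(0,1-\nu/k)$ close to $1-\nu/k$, so that $\alpha:=2-b$ satisfies $\alpha\beta\le\nu$. Put $\lambda=2^{-k/\nu}<2^{-k}$. Let $\mathcal C\subseteq[0,1]$ be the Cantor set generated by $u\mapsto\lambda u$ and $u\mapsto\lambda u+1-\lambda$, and let $Z=\mathcal C^k$.

*The curve.* Points of $Z$ have the form $z=(1-\lambda)\sum_{n\ge0}\lambda^ne_n$ with $e_n\in\{0,1\}^k$. Put $L=2^k-1$. The linear form $\pi(u)=\sum_{i=1}^k2^{i-1}u_i$ maps $\{0,1\}^k$ bijectively onto $\{0,\dots,L\}$. If the expansions of $z,z'\in Z$ first differ at index $n$, then
$$|z-z'|\le\sqrt k\,\lambda^n,\qquad|\pi(z)-\pi(z')|\ge(1-\lambda)\lambda^n-L\lambda^{n+1}=(1-2^k\lambda)\lambda^n. \tag{A.1}$$
Thus $\pi$ is bi-Lipschitz on $Z$. Let $\zeta$ be its inverse on $\pi(Z)\subseteq[0,L]$, extended affinely across the gaps of $\pi(Z)$. Then $\zeta$ is Lipschitz and $\pi\circ\zeta=\mathrm{Id}$, so $\zeta$ is bi-Lipschitz.

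*The function $\chi$.* Define $\chi(\pi(z))=\sum_{n\ge0}2^{-k(n+1)}\pi(e_n)$. This function is non-decreasing, maps onto $[0,1]$, and takes equal values at the two ends of each gap. Extend it to be constant on the gaps.

In the situation of (A.1), the values of $\chi$ differ by at most $2^{-kn}=\lambda^{n\nu}$. Hence $\chi$ is $\nu$-Hölder, which gives (a).

*The function $g$.* The function $\operatorname{dist}(\cdot,\mathcal C)^{-b}$ is locally integrable on $\mathbb R$. Indeed, $\mathcal C$ is Lebesgue null, $b<1$, and $\sum_n2^n\lambda^{n(1-b)}<\infty$ by the choice of $b$. Let $G$ be a second primitive of this function, and put $g(u)=\sum_iG(u_i)$. Then $g$ is convex and $\mathcal C^1$. Taylor's formula in each coordinate gives, for $u\ne u'$,
$$D_g(u',u)\ge\tfrac12|u-u'|^2\big(\operatorname{dist}(u,Z)+|u-u'|\big)^{-b}.$$

If $\chi(\sigma)\ne\chi(\sigma')$, the interval between $\sigma$ and $\sigma'$ meets $\pi(Z)$. For $u,u'$ as in (b), with $c_0$ small, it follows that $\operatorname{dist}(u,Z)\lesssim|\sigma-\sigma'|$ and $|u-u'|\asymp|\sigma-\sigma'|$. Therefore $D_g(u',u)\gtrsim|\sigma-\sigma'|^{2-b}$, which is (b). ∎
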